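# Piecewise Constant Parameters Identification: What Robustness Costs a Deterministic Algorithm

Claude

*Autonomous unpublished manuscript*

**Summary.** Glushchenko and Lastochkin identify $n$ piecewise constant regression parameters under finite excitation by a robust procedure that takes $O(n^3)$ operations per step. We study how far this cost can be lowered. The regression is sampled, the disturbance is bounded, and each switch is followed by excitation of known level $\varepsilon^2$ within a known window. Algorithms are deterministic, use arithmetic operations and comparisons, and are charged their worst-case work per sample.

For every integer $K\ge1$ and all large $n$, an identifier with at most $c_Kn^{1+1/K}$ operations per sample has disturbance gain of order at least $\varepsilon^{-K-1}$ as $\varepsilon\to0$. No complexity conjecture is used, and memory is unlimited. Conversely, for windows of polynomial length and unknown switching instants, we attain the gains $O(\varepsilon^{-1})$, $O(\varepsilon^{-2})$, $O(\varepsilon^{-3})$ at the costs $O(n^2)$, $O(n^{1.615})$, $O(n^{1.495})$. The two cost exponents match for $K=1$, and for every $K$ if the matrix multiplication exponent is 2.

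For detection of a first switch after a sufficiently long dwell time, the smallest detectable jump per unit of disturbance has order $\varepsilon^{-2}$ for all budgets between a large multiple of $n$ and a small multiple of $n^2$. With windows of polynomial length, it has order $\varepsilon^{-1}$ at cost $O(n^2)$.

**Keywords:** identification, piecewise constant parameters, switching detection, finite excitation, disturbance gain, lower bounds

## 1 Introduction

Many adaptive systems rest on online estimation of the parameters of a linear regression. Suppose these parameters jump at unknown instants, and the regressor is exciting only for a while after each jump. The estimator must then discard obsolete data without losing the few informative samples.

Glushchenko and Lastochkin [1] treat this problem with one adaptive law in place of a bank of models. They combine dynamic regressor extension and mixing [2] with a switching detector, and obtain exponential convergence and robustness to bounded disturbances. A lower computational burden is a stated purpose of their design, and they bound the cost of a step by $O(n^3)$. We ask how low this burden can be, and what must be given up to lower it.

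The related work falls into two groups.

- *Identification under finite excitation.* The detector of [1] has been used for adaptive control of switched plants [3]. Robust hybrid finite-time estimators are developed in [4, 5]. These works concern convergence and robustness.
- *Dynamic linear algebra.* Recursive least squares takes $O(n^2)$ operations per sample. Under the online matrix-vector conjecture, this is essentially optimal for least squares with arbitrary insertions and deletions, and with insertions only at high accuracy [6]. Subquadratic methods exist for square systems [7], and sliding windows are treated in [8, 9]. Unconditional lower bounds are known for exact evaluation of algebraic functions [10, 11].

Neither group answers the question. An identifier need not solve a least-squares problem or evaluate a prescribed function. It may return any vector close to the true one, and it may rely on the promised excitation.

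The quantity at stake turns out to be the *disturbance gain*, the ratio of the parameter error to the disturbance bound. At excitation level $\varepsilon^2$, least squares has gain of order $1/\varepsilon$. Our contributions concern deterministic arithmetic algorithms and their worst-case cost per sample. The lower bounds hold for each sufficiently large fixed $n$ as $\varepsilon\to0$. The upper bounds quoted here assume a known level and a known window of polynomial length.

**C1)** After a sufficiently long dwell time, $O(n)$ operations per sample detect a first jump of order $\varepsilon^{-2}$ times the disturbance bound. Any improvement of this order needs $\Omega(n^2)$ operations, and $O(n^2)$ operations give the best possible order $\varepsilon^{-1}$.

**C2)** For every integer $K\ge1$, identification with gain $o(\varepsilon^{-K-1})$ needs $\Omega(n^{1+1/K})$ operations. This holds even if the identifier only has to halve its initial error within a fixed delay.

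**C3)** For every $K$, we construct an identifier with gain $O(\varepsilon^{-K})$ that does not know the switching instants. Its cost is $O(n^2)$ for $K=1$, and its cost exponent is below 2 for $K\ge2$. Thus a gain $O(\varepsilon^{-g})$ requires quadratic cost exactly when $g<2$.

We know of no earlier lower bound on the cost of identification in terms of its disturbance gain.

Section 2 fixes the model, and Section 3 states the results. Section 4 discusses their use, sources and limits. Section 5 gives an example, and the appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\succeq$ for the semidefinite order. The submatrix of $Q$ with rows $S$ and columns $J$ is $Q_{SJ}$. The exponent of matrix multiplication is $\omega$.

**Definition 1.** A regressor is *finitely exciting* (FE) at level $\varepsilon^2$ over a set of instants if $\sum_t\varphi_t\varphi_t^{\rm T}\succeq\varepsilon^2I$, the sum being taken over that set.

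## 2 Problem statement

Consider the sampled regression with scalar output
$$y_t=\varphi_t^{\rm T}\theta(t)+w_t,\qquad \varphi_t\in\mathbb R^n,\quad t=1,2,\dots\tag{1}$$
Here $\theta(t)=\theta_i$ for $t_i\le t<t_{i+1}$. The sequence $1=t_0<t_1<\cdots$ is unknown and may be finite or infinite.

**Assumption 1.** For known $T\ge2n$, $\varepsilon\in(0,1]$ and $w_{\max}\ge0$:

1. $\|\varphi_t\|\le1$ and $|w_t|\le w_{\max}$;
2. $t_{i+1}-t_i\ge T$;
3. the regressor is FE at level $\varepsilon^2$ over each $[t_i,t_i+T-1]$.

**Definition 2.** An *algorithm* is an online algebraic computation tree [12].

- Each instruction is one of $+,-,\times,/$ or a sign test. Its operands are constants or *stored numbers*, that is, entries of received samples and earlier results.
- After each sample, an *identifier* designates $n$ stored numbers or constants as $\hat\theta_t$, and a *detector* may raise an alarm.
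- The next instruction, the designation and the alarm are determined by the outcomes of earlier tests.
- The algorithm has *cost* $W$ if, on all inputs with $\|\varphi_t\|\le1$, it executes at most $W$ instructions per sample and never divides by zero.

Memory is unlimited. The tree and its constants may depend arbitrarily on $n,T,\varepsilon,w_{\max}$.

A detector has *resolution* $\Lambda$ and *delay* $d$ if it meets two requirements. It raises no alarm before $t_1$, and none at all if there is no switch. It raises an alarm by the instant $t_1+T-1+d$ whenever $\|\theta_1-\theta_0\|>\Lambda w_{\max}$.

The identifier constructed below achieves
$$\|\hat\theta_t-\theta_i\|\le\Gamma w_{\max},\qquad t_i+T-1\le t<t_{i+1}.\tag{2}$$
The lower bound is proved for a much weaker goal, imposed only on data without switches:
$$\|\hat\theta_{T+d}-\theta_0\|\le\Gamma w_{\max}+\tfrac12\|\theta_0\|.\tag{3}$$
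The gain $\Gamma$ and the resolution $\Lambda$ must not depend on $w_{\max}$.

*Remark 1:* An identifier whose error is at most $Ce^{-\gamma(t-T)}\|\theta_0\|+\Gamma w_{\max}$, with $C\ge1$, satisfies (3) with $d=\lceil\gamma^{-1}\ln 2C\rceil$. So (3) covers exponential convergence at a rate independent of the excitation level, which is the aim of the normalization in [1].

At any cost, $\Gamma\ge1/(2\varepsilon)$ and $\Lambda\ge1/\varepsilon$. Indeed, with the regressors $\varepsilon e_1,\dots,\varepsilon e_n$, zero outputs are consistent with the parameters $0$ and $\pm(w_{\max}/\varepsilon)e_1$.

## 3 Main result

### 3.1 Switching detection

A cheap algorithm consults few stored numbers after the decisive samples arrive. We change the earlier regressors so that these numbers stay the same while the meaning of the data changes. The difficulty is to do this uniformly as $\varepsilon\to0$, since the algorithm changes with $\varepsilon$.

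Consider a sequence of algorithms, indexed by $\nu$, with a common bound on cost. Algorithm $\nu$ receives a record $\mathcal B_\nu(p)$ of fixed finite length. Its regressors have norm at most 1, and its entries are polynomials of degree at most two in a parameter $p$ from an open ball $U$. *Shrinking* means passing to a subsequence and replacing $U$ by an open ball contained in it.

Call a sequence of maps *regular* if their components are ratios of polynomials whose degrees are bounded independently of $\nu$ and whose denominators have no zeros in $U$.

**Proposition 1.** *After shrinking, each algorithm follows one path of its tree for all $p\in U$, and the stored numbers are regular functions of $p$.*

**Proposition 2.** *Let $p=(X,A,p')$, where $X\in\mathbb R^{r\times k}$, $A\in\mathbb R^{l\times r}$ and $l\ge1$. Let $\Psi_\nu(X,p')$ be regular maps with at most $k(r-l)$ components, and let $v\in\mathbb R^l$. After shrinking, there are an index $i$ and a constant $C$ with the following property. For all $\nu$, $\eta>0$ and $p\in U$ with $\operatorname{dist}(p,\partial U)>C\eta$, some $X'$ within distance $C\eta$ of $X$ satisfies*
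$$\Psi_\nu(X',p')=\Psi_\nu(X,p'),\qquad A(X'-X)e_i=\eta v.$$

Both conclusions survive further shrinking. The proofs are in Appendices A and B.

**Theorem 1.** *Let $n\ge8$, $T\ge2n$ and $d\ge0$ be fixed. Let Assumption 1 hold, with any first switch occurring at $t_1>(n+1)T$.*

*(a) There is a detector with zero delay, cost $O(n)$ and $\Lambda=4T\varepsilon^{-2}$.*

*(b) There are $c_*,\varepsilon_0>0$, depending on $n,T,d$, such that for $\varepsilon\le\varepsilon_0$ every detector with delay $d$ and cost at most $n^2/(24(d+1))$ has $\Lambda\ge c_*\varepsilon^{-2}$.*

*(c) If $T$ is polynomially bounded in $n$, there is a detector with zero delay, cost $O(n^2)$ and $\Lambda=12n\sqrt{nT}\,\varepsilon^{-1}$.*

The proof is in Appendix C. Between linear and quadratic cost, extra computation does not improve the order of the resolution.

### 3.2 Lower bound for adaptive laws

For identification, the same mechanism can be nested. Each level of nesting amplifies the disturbance by another factor of order $1/\varepsilon$.

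**Theorem 2.** *Fix integers $K\ge1$, $d\ge0$, $n\ge2^{K+3}K(d+1)$ and $T\ge2n$. There are $c_*,\varepsilon_0>0$, depending on these integers, with the following property. If $\varepsilon\le\varepsilon_0$ and an identifier of cost*
$$W\le\frac{n}{2560K}\left(\frac{n}{d+1}\right)^{1/K}\tag{4}$$
*satisfies (3) under Assumption 1, then $\Gamma\ge c_*\varepsilon^{-K-1}$.*

The proof is in Appendix D. In particular, identifiers of cost $n^{1+o(1)}$ and fixed delay cannot have gain $O(\varepsilon^{-g})$ with $g$ independent of $n$.

### 3.3 Adaptive law

The estimate at time $t$ is based on the window $\mathcal W_t=[t-T+1,t]$. Samples with $t\le0$ are taken to be zero.

If all but $k$ samples of an exciting window are known, at most $k$ directions remain poorly determined. The other directions can be eliminated in advance by fast matrix multiplication. We eliminate in $K$ rounds, each of which contributes one factor $1/\varepsilon$ to the gain.

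Choose $\tau\in(2,3)$ such that $k\times k$ matrices can be multiplied in $O(k^\tau)$ operations. Put
$$q=3-\tau,\qquad x_j=\frac{1-q^{K-j}}{1-q^K},\qquad \chi_K=1+\frac{1-q}{1-q^K}.\tag{5}$$
Let $k_0=n$. For $1\le j\le K$, let $k_j$ be the largest power of two not exceeding $n^{x_j}$, so that $k_K=1$. Let $\bar k$ be the least power of two with $\bar k\ge T$.

A *block* is an integer interval $B=[b,b+k-1]$, where $k\le\bar k$ is a power of two that divides $b$. Its *parent* is the block of length $2k$ containing it. Its *core* is
$$\mathcal C_B=\{t:\ b+k-T\le t\le b-2k+2\}.$$
The core contains the core of the parent. It is empty for $k=\bar k$, and
$$\mathcal C_B\subset\mathcal W_t,\qquad|\mathcal W_t\setminus\mathcal C_B|\le3k-3\qquad(t\in B).\tag{6}$$

Each block that is not rejected carries an affine set $\mathcal L=\theta^\circ+V\mathbb R^m$ of candidate parameters, with $I\preceq V^{\rm T}V\preceq nI$. It also carries
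$$G=\sum_{t\in\mathcal C_B}V^{\rm T}\varphi_t\varphi_t^{\rm T}V,\qquad h=\sum_{t\in\mathcal C_B}V^{\rm T}\varphi_t(y_t-\varphi_t^{\rm T}\theta^\circ),\qquad Q=\Big(\frac{G}{\varepsilon^2}+\frac{I}{4n^2}\Big)^{-1}.$$
Blocks of length $\bar k$ have $\theta^\circ=0$ and $V=I$.

**Algorithm 1** (processing of a block of length $k<\bar k$).

1. *Extension.* Take $\mathcal L$ from the parent. Update $G,h,Q$ with the samples of the core that the parent lacks.
2. *Reduction*, performed only if $k\in\{k_1,\dots,k_K\}$. Start from $S=\emptyset$ and scan $i=1,\dots,m$, adding $i$ to $S$ whenever
$$Q_{ii}-Q_{iS}Q_{SS}^{-1}Q_{Si}>2n.\tag{7}$$
If $|S|$ exceeds $6k-6$, stop and reject the block and all its sub-blocks. Otherwise let $J$ be the complement of $S$, and replace $\mathcal L$ by
$$\{\theta^\circ+Vx:\ (Gx-h)_J=0\}.\tag{8}$$

**Proposition 3.** *A scan that ends without rejection gives $G_{JJ}\succeq\varepsilon^2I/(4n^2)$. If the regressor is FE at level $\varepsilon^2$ over $\mathcal W_t$, then no block containing $t$ is rejected.*

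The proof is in Appendix E. It follows that the set (8) has dimension $|S|$. A block $\{t\}$ that is not rejected therefore ends with a single point, which is taken as $\hat\theta_t$. Otherwise we put $\hat\theta_t=\hat\theta_{t-1}$, with $\hat\theta_0=0$.

**Theorem 3.** *Under Assumption 1, this identifier satisfies (2) with*
$$\Gamma=\big(3n\sqrt{nT}/\varepsilon\big)^K.$$
*It can be run at cost $O(n^{\chi_K}+n^{\tau-1}\log T)$, where the constant depends only on $K$ and $\tau$. For $T$ polynomially bounded in $n$, the cost is $O(n^{\chi_K})$.*

The proof is in Appendix F.

*Remark 2:* The identifier does not use $w_{\max}$. During the $T-1$ samples after a switch, the jump can be treated as part of the disturbance. The error is then at most $\Gamma w_{\max}+(\Gamma+1)\|\theta_i-\theta_{i-1}\|$. For $w_{\max}=0$, it thus converges to zero exponentially if the jumps are finitely many or decay exponentially, as is assumed in [1].

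## 4 Discussion

### 4.1 Tuning guidelines

The integer $K$ trades cost against gain. The table gives the orders of the cost for fixed $d$ and polynomially bounded $T$.

| Gain | Necessary | Sufficient, using $\omega<2.372$ [13] | Sufficient, using $\omega\le9/4$ from the preprint [14] |
|---|---|---|---|
| $O(\varepsilon^{-1})$ | $n^2$ | $n^2$ | $n^2$ |
| $O(\varepsilon^{-2})$ | $n^{3/2}$ | $n^{1.615}$ | $n^{1.572}$ |
| $O(\varepsilon^{-3})$ | $n^{4/3}$ | $n^{1.495}$ | $n^{1.433}$ |
| $O(\varepsilon^{-4})$ | $n^{5/4}$ | $n^{1.441}$ | $n^{1.366}$ |

Take a budget of $n^\chi$ operations per sample and a sufficiently large fixed $n$. By Remark 1, Theorems 2 and 3, and [13], the best gain as $\varepsilon\to0$ has the exact order

- $\varepsilon^{-1}$ for $\chi>2$;
- $\varepsilon^{-2}$ for $1.615\le\chi<2$;
- $\varepsilon^{-3}$ for $1.495\le\chi<1.5$.

As $\tau\to2$, we have $\chi_K\to1+1/K$. Hence the exponent of $n$ in (4) cannot be raised for any $K$ without proving $\omega>2$.

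### 4.2 Comparison with other approaches

The mixing step of [1] forms a weighted least-squares estimate, whose gain has order $1/\varepsilon$. In the present sampled model, that order is available at cost $O(n^2)$ and at no smaller order of cost.

Our construction uses more prior information than [1] does for its noise-free result, namely the uniform values $T$ and $\varepsilon$. It also keeps the last $O(T)$ samples. It needs no excitation after a detection instant.

The bounds of [6] concern amortized time, rest on a conjecture, and require a nearly minimal residual. Ours concern worst-case time, are unconditional, and require only the parameter accuracy (3).

Several ingredients are borrowed:

- Counting the parameters that must be recalled from memory is classical [10, 11].
- Geometrically shrinking stages, and counting the information passed between them, come from [15, 16].
- The block schedule follows look-ahead and sliding-window techniques [7, 9].
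- The determinant count in Proposition 3 resembles the analysis of online row sampling [17].
- An early conflict between speed and stability, for rounding errors in matrix products, is due to Miller [18].

The new parts are the nested family of records with its uniform treatment as $\varepsilon\to0$, and the elimination scheme that loses one power of $\varepsilon$ per round.

The lower bounds have limits. Their constants $c_*$ and $\varepsilon_0$ come from compactness and are not explicit. They do not cover randomized algorithms, average cost, or further primitives such as roots and rounding. They use general regressors, so they do not exclude fast algorithms for regressors with shift structure. All results assume exact real arithmetic.

## 5 Example

The results are asymptotic, so we give a worked example in place of a simulation. Take three parameters $(c,z,\gamma)$ and four measurements, written without normalization:
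$$\varepsilon\gamma=0,\qquad z-x'c=0,\qquad\varepsilon c=0,\qquad\varepsilon\gamma+z-xc=\varepsilon.$$

If $x'=x$, the data are explained exactly by a switch from $(0,0,0)$ to $(0,0,1)$ after the first measurement. Every constant vector misses some equation by at least $\varepsilon/3$.

If $x'=x+1$, the constant vector $(\varepsilon,x'\varepsilon,0)$ satisfies three equations and misses the remaining one by only $\varepsilon^2$.

The outputs are the same in both cases. To tell a unit jump from a disturbance of size $\varepsilon^2$, a detector must compare $x$ with $x'$. Theorem 1(b) shows that this takes order $n^2$ operations when $x$ is a matrix.

## 6 Conclusion

For deterministic arithmetic algorithms on sampled data, the worst-case cost per sample limits robustness to disturbances under weak excitation. With a known excitation level and a known window of polynomial length, quadratic cost is necessary and sufficient for least-squares order of accuracy, in both detection and identification. Cheaper identifiers exist, but their gain has order at least $\varepsilon^{-2}$.

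The exact cost exponents for $K\ge2$ are determined here only if $\omega=2$. Randomized and amortized versions of the lower bounds are left open.

## Appendix A. Proof of Proposition 1

We use the following fact.

**(F)** Let $f_\nu$ be nonzero polynomial maps of bounded degree between fixed spaces. After multiplication by positive numbers and shrinking, they converge uniformly on $U$ to a polynomial map whose norm is bounded away from zero on $U$.

To see this, normalize the coefficient vectors and take a convergent subsequence. The limit is a nonzero polynomial map, so it is bounded away from zero on some ball inside $U$.

Now argue by induction on the number of executed instructions. The inputs are regular. Arithmetic instructions preserve regularity: degrees at most double, and a divisor has no zeros in $U$.

Suppose that, for infinitely many $\nu$, the next instruction tests a number whose numerator is not identically zero. Apply (F) to these numerators. After finitely many $\nu$ are discarded, each tested number has constant sign on the new ball. In the opposite case, discard the finitely many $\nu$ with such a test.

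The total number of instructions is bounded, so only finitely many shrinkings are needed. ∎

## Appendix B. Proof of Proposition 2

Identify $\mathbb R^{r\times k}$ with $\mathbb R^{rk}$. Along a subsequence, the Jacobians $\partial\Psi_\nu/\partial X$ have a common rank $\varrho\le k(r-l)$ over the field of rational functions. Choose $\varrho$ independent rows and clear their denominators to obtain a polynomial matrix $M_\nu$. Put
$$f_\nu=\det(M_\nu M_\nu^{\rm T})\,I-M_\nu^{\rm T}\operatorname{adj}(M_\nu M_\nu^{\rm T})M_\nu,$$
or $f_\nu=I$ if $\varrho=0$. These polynomial matrices have bounded degree and do not depend on $A$.

On a dense subset of $U$, the matrix $f_\nu$ is a positive multiple of the orthogonal projector onto the kernel of the Jacobian. That kernel has dimension $rk-\varrho\ge kl$. By continuity,
$$(\partial\Psi_\nu/\partial X)f_\nu=0\quad\text{on }U.\tag{B1}$$

Apply (F), keep the name $f_\nu$ for the normalized maps, and call the limit $f$. The nonnegative multiples of orthogonal projectors of a given rank form a closed set. Hence $f$ has rank $rk-\varrho$ throughout $U$.

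Fix a point of $U$. The range $\mathcal F$ of $f$ at this point is a space of $r\times k$ matrices of dimension at least $kl$. So for some $i$ the space $\mathcal Fe_i$ of their $i$-th columns has dimension at least $l$.

Changing $A$ does not change $\mathcal F$. After an arbitrarily small change of $A$, the map $L:D\mapsto ADe_i$ therefore sends $\mathcal F$ onto $\mathbb R^l$.

Shrink around the resulting point. By uniform convergence, the matrices $Z_\nu=Lf_\nu$ have $Z_\nu Z_\nu^{\rm T}$ bounded below by a positive multiple of $I$, uniformly in $\nu$ and $p\in U$. The vector fields
$$D_\nu=f_\nu Z_\nu^{\rm T}(Z_\nu Z_\nu^{\rm T})^{-1}v$$
are thus smooth and bounded by a common constant $C$. They satisfy $AD_\nu e_i=v$.

Follow $dX/ds=D_\nu$ for time $\eta$, keeping $A$ and $p'$ fixed. The trajectory stays in $U$, and $\Psi_\nu$ is constant along it by (B1). Its endpoint is the required $X'$. ∎

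## Appendix C. Proof of Theorem 1

**(a)** The least-squares estimate $\bar\theta$ from the first $T$ samples satisfies $\|\bar\theta-\theta_0\|\le\sqrt T\,w_{\max}/\varepsilon$. Computing it takes $O(Tn^2)$ operations, which we spread over the next $nT$ samples. From then on, raise an alarm when
$$|y_t-\varphi_t^{\rm T}\bar\theta|>(1+\sqrt T/\varepsilon)w_{\max}.$$
There are no false alarms. If there is no alarm during $[t_1,t_1+T-1]$, then $|\varphi_t^{\rm T}(\theta_1-\theta_0)|\le4\sqrt T\,w_{\max}/\varepsilon$ on that interval. Excitation then gives $\|\theta_1-\theta_0\|\le4Tw_{\max}/\varepsilon^2$.

**(b)** Suppose the claim fails. Then there is a sequence of detectors with $\varepsilon\to0$ and $\Lambda\varepsilon^2\to0$. We omit the index $\nu$.

Put $\delta=8\varepsilon$. Choose $\eta\to0$ so slowly that $\Lambda\delta^2/\eta\to0$, and take $w_{\max}=\delta^2/\eta$. Here and in Appendix D, an equation $g^{\rm T}\theta=\upsilon$ is presented as the sample $(\varphi,y)=(g/2,\upsilon/2)$.

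Let $r=\lfloor(n-1)/2\rfloor$. Write $\theta=(c,z,\gamma,\xi)$, with $c,z\in\mathbb R^r$, $\gamma\in\mathbb R$, and $\xi$ the remaining coordinates. Let $p=(X,a)\in\mathbb R^{r\times r}\times\mathbb R^r$ range over the ball of radius $1/2$ about zero. Fix $t_1=(n+1)T+1$.

The record $\mathcal B(p)$ starts with the $n$ equations $\delta\theta=0$. The $n$ samples ending at $t_1+T-1$ are
$$\xi=0,\qquad z-Xc=0,\qquad\delta c=0,\qquad\delta\gamma+a^{\rm T}(z-Xc)=\delta.\tag{C1}$$
All other samples are zero. For small $\delta$, all regressors have norm at most 1.

The first $n$ samples are FE at level $\varepsilon^2$. To check (C1), take any $\theta$ and let $\rho$ be the norm of the vector of left-hand sides. Then $\|z-Xc\|\le\rho$, and
$$\|\xi\|\le\rho,\qquad\delta\|(c,\gamma)\|\le\tfrac32\rho,\qquad\|z\|\le\rho+\tfrac12\|c\|.\tag{C2}$$
For $\delta\le1/2$, these give $\|\theta\|\le4\rho/\delta$. Hence $\sum(\varphi_t^{\rm T}\theta)^2=\rho^2/4\ge\varepsilon^2\|\theta\|^2$.

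So $\mathcal B(p)$ satisfies Assumption 1 with no disturbance and a switch from $\theta_0=0$ to the unit vector with $\gamma=1$. Since $\Lambda w_{\max}\to0$, an alarm must be raised by $t_1+T-1+d$.

Apply Proposition 1. Let $R(X)$ list the numbers stored before the last equation of (C1) arrives that serve as operands during the final $d+1$ samples. Their number is at most
$$2W(d+1)\le n^2/12\le r(r-1).$$
Apply Proposition 2 with $\Psi=R$, $A=a^{\rm T}$ and $v=1$, and let $(X,a)$ be the centre of the final ball. For large $\nu$, we obtain $(X',a)\in U$ with
$$R(X')=R(X),\qquad a^{\rm T}(X'-X)e_i=\eta.$$

Replace $X$ by $X'$ in the second group of (C1) only. Before the last equation, the new record coincides with $\mathcal B(X',a)$, so the detector follows the common path. From then on it receives the same samples and consults the same stored values as on $\mathcal B(X,a)$. It therefore follows the common path to the end and raises an alarm.

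However, the constant parameter $c=(\delta/\eta)e_i$, $z=X'c$, $\gamma=0$, $\xi=0$ satisfies every equation of the new record to within $\delta^2/\eta=w_{\max}$. The alarm is false, a contradiction.

**(c)** Use Theorem 3 with $K=1$, and raise an alarm at $t\ge T$ when $\|\hat\theta_t-\hat\theta_T\|>2\Gamma w_{\max}$. By (2), there are no false alarms, and every jump larger than $4\Gamma w_{\max}$ is detected by $t_1+T-1$. ∎

## Appendix D. Proof of Theorem 2

Suppose the claim fails. Then there is a sequence of identifiers satisfying (3) and (4) with $\varepsilon\to0$ and $\Gamma\varepsilon^{K+1}\to0$.

Put $\delta=8\varepsilon$. Choose $\eta\to0$ so slowly that $\delta/\eta\to0$ and $\Gamma\delta^{K+1}/\eta^K\to0$. Set
$$\lambda_j=(\delta/\eta)^{K-j},\qquad w_{\max}=\delta\lambda_0.$$
Then $\Gamma w_{\max}\to0$ and $\eta\lambda_{j-1}=\delta\lambda_j$.

**Step 1: sizes.** Let
$$r=\Big\lfloor\frac n{2K}\Big\rfloor,\qquad\beta=\Big\lfloor\Big(\frac r{4(d+1)}\Big)^{1/K}\Big\rfloor,\qquad n_j=(d+1)\beta^{K-j}\quad(0\le j\le K).$$
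The hypothesis on $n$ gives $\beta\ge2$. Hence $d<n_j\le r/4$ and $\sum_{l\ge j}n_l<2n_j$.

Also $r\ge n/(4K)$ and $(16K)^{1/K}\le16$, so $\beta\ge\frac1{32}(n/(d+1))^{1/K}$. Thus (4) implies
$$W\le\beta r/20.\tag{D1}$$

**Step 2: the records.** Split $\theta$ into $c_j\in\mathbb R^{n_j}$ for $0\le j\le K$, $z_j\in\mathbb R^r$ for $0\le j<K$, and a remainder $\xi$. This is possible because $Kr+r/2\le n$.

The parameter $p$ consists of matrices $X_j\in\mathbb R^{r\times n_j}$ for $0\le j<K$, and of the vectors $a_{jis}\in\mathbb R^r$ below. It ranges over the ball of radius $1/2$ about zero.

Stage 0 of the record $\mathcal B(p)$ consists of the equations
$$\xi=0,\qquad z_j-X_jc_j=0\quad(0\le j<K),\qquad\delta c_0=0.$$
Stages $j=1,\dots,K$ follow in this order. Stage $j$ consists of the $2n_j$ equations
$$\delta c_{j,i}+a_{jis}^{\rm T}(z_{j-1}-X_{j-1}c_{j-1})=\delta\lambda_js,\qquad1\le i\le n_j,\quad s\in\{0,1\}.\tag{D2}$$
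Each coordinate of $c_j$ thus receives two conflicting values, $0$ and $\lambda_j$.

There are at most $2n$ equations in total. Put zero samples at the start of stage 0 so that the last equation arrives at time $T$. Append $d$ zero samples to stage $K$. For small $\delta$, all regressors have norm at most 1.

Apply Proposition 1. For $j\ge1$, let $R_j(p)$ list the numbers stored before stage $j$ that are used afterwards, either as operands or as the estimate of $c_{K,1}$ at time $T+d$. This map does not depend on the vectors $a_{jis}$ of stage $j$.

Stages $j,\dots,K$ contain at most $5n_j-1$ samples. By (D1) and $\beta r\ge10$, the number of components of $R_j$ is at most
$$\frac{\beta r}{10}(5n_j-1)+1\le\frac{rn_{j-1}}2.\tag{D3}$$

**Step 3: choice of the perturbations.** Fix $\sigma\in\{0,1\}$ and put $u_K=\sigma e_1$. We define vectors $u_j\in\{0,1\}^{n_j}$ by descending induction.

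Given $u_j$, let $A_j^+$ and $A_j^-$ be the $n_j\times r$ matrices whose $i$-th rows are $a_{jis}^{\rm T}$ with $s=u_{j,i}$ and $s=1-u_{j,i}$, respectively. The map
$$\Psi=(R_j,\ A_j^+X_{j-1})$$
does not depend on $A_j^-$. By (D3) and $n_j\le r/4$, it has at most $n_{j-1}(r-n_j)$ components.

Apply Proposition 2 with $X=X_{j-1}$, $A=A_j^-$ and $v=\mathbf 1-2u_j$, where $\mathbf 1$ is the vector of ones. Let $u_{j-1}$ be the unit vector $e_i$ that it supplies.

Do this for $j=K,\dots,1$ and for both values of $\sigma$. Let $p^*$ be the centre of the ball left after these $2K$ shrinkings. From now on, $X_j$ and $A_j^\pm$ denote the values at $p^*$.

For each $\sigma$, start from $p^K=p^*$. Obtain $p^{j-1}$ from $p^j$ by replacing $X_{j-1}$ with the matrix $X'_{j-1}$ of Proposition 2. The total displacement is $O(\eta)$, so all these steps are allowed for large $\nu$. With $D_{j-1}=X'_{j-1}-X_{j-1}$, we have
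$$R_j(p^{j-1})=R_j(p^j),\qquad A_j^+D_{j-1}=0,\qquad A_j^-D_{j-1}u_{j-1}=\eta(\mathbf 1-2u_j).\tag{D4}$$

**Step 4: the estimate does not change.** Let $\mathcal H_j$ be the record with stage 0 taken from $\mathcal B(p^j)$ and all later stages from $\mathcal B(p^*)$. The points $p^j$ and $p^*$ differ only in $X_j,\dots,X_{K-1}$, which do not occur in stages $1,\dots,j$. Hence $\mathcal H_j$ coincides with $\mathcal B(p^j)$ through stage $j$.

We claim that on every $\mathcal H_j$ the identifier follows the common path and returns the same estimate $\hat c$ of $c_{K,1}$ as on $\mathcal B(p^*)$. This is clear for $\mathcal H_K=\mathcal B(p^*)$.

Assume the claim for $\mathcal H_j$. Before stage $j$, the records $\mathcal H_{j-1}$ and $\mathcal H_j$ coincide with $\mathcal B(p^{j-1})$ and $\mathcal B(p^j)$. Both runs therefore follow the common path up to that stage. By (D4), they agree on every stored number that this path uses later. Their later samples are identical.

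By induction over the remaining instructions, the two runs have the same operands, results and test outcomes. This proves the claim for $\mathcal H_{j-1}$.

**Step 5: $\mathcal H_0$ satisfies Assumption 1.** Define the constant parameter $\theta^\sigma$ by
$$c_j=\lambda_ju_j,\qquad z_j=X_j'c_j,\qquad\xi=0.$$
The left-hand side of (D2) then equals
$$\delta\lambda_ju_{j,i}+\lambda_{j-1}a_{jis}^{\rm T}D_{j-1}u_{j-1}.$$
By (D4), the second term is zero for $s=u_{j,i}$. For $s=1-u_{j,i}$, it equals $\delta\lambda_j(1-2u_{j,i})$. In both cases (D2) holds exactly.

Stage 0 also holds exactly, except for $\delta c_0=0$, where the error is at most $\delta\lambda_0=w_{\max}$.

To check excitation, take an arbitrary $\theta$ and let $\rho$ be the norm of the vector of left-hand sides in $\mathcal H_0$. Put $\zeta_j=z_j-X_j'c_j$. Stage 0 contains the left-hand sides $\xi$, $\zeta_j$ and $\delta c_0$. Since $A_j^+X_{j-1}=A_j^+X'_{j-1}$, stage $j$ contains $\delta c_j+A_j^+\zeta_{j-1}$.

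The matrices $A_j^+$ and $X_j'$ have norm at most $1/2$. For the stacked vectors $c$ and $z$, it follows that
$$\|\xi\|\le\rho,\qquad\delta\|c\|\le\tfrac32\rho,\qquad\|z\|\le\rho+\tfrac12\|c\|.$$
As after (C2), the regressor is FE at level $\varepsilon^2$ over $[1,T]$.

**Step 6: contradiction.** The coordinate $c_{K,1}$ of $\theta^\sigma$ equals $\sigma$, and $\|\theta^\sigma\|=\sigma+o(1)$. By Step 4, its estimate is the same number $\hat c$ for both values of $\sigma$. Goal (3) gives both $|\hat c|=o(1)$ and $|\hat c-1|\le\frac12+o(1)$, which is impossible. ∎

## Appendix E. Proof of Proposition 3

The left-hand side of (7) does not increase when $S$ grows. At the end of the scan, all diagonal entries of
$$Q_{JJ}-Q_{JS}Q_{SS}^{-1}Q_{SJ}=\Big(\frac{G_{JJ}}{\varepsilon^2}+\frac I{4n^2}\Big)^{-1}$$
are therefore at most $2n$. Its trace, and hence its largest eigenvalue, is at most $2n^2$. This gives $G_{JJ}\succeq\varepsilon^2I/(4n^2)$.

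Now let $\mathcal W_t$ be exciting, and consider a scan in a block of length $k$ containing $t$. Put $s=3k-3$. By (6) and $V^{\rm T}V\succeq I$, adding a positive semidefinite matrix of rank at most $s$ to $G$ makes it at least $\varepsilon^2I$. So at most $s$ eigenvalues of $G$ are below $\varepsilon^2$.

Consequently, at most $s$ eigenvalues of $Q$ exceed 1, and none exceeds $4n^2$. By interlacing, the same holds for $Q_{SS}$. Its determinant is the product of the pivots accepted in (7). At every moment of the scan, therefore,
$$(2n)^{|S|}\le\det Q_{SS}\le(2n)^{2s}.$$
Hence $|S|\le6k-6$, and no rejection occurs. ∎

## Appendix F. Proof of Theorem 3

**Accuracy.** Suppose that $\{t\}$ is not rejected and that the parameter equals $\theta$ throughout $\mathcal W_t$. Follow the chain of blocks containing $t$, and let $\rho$ be the distance from $\theta$ to the current set $\mathcal L$. Initially $\rho=0$.

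Before a reduction, let $\theta^\circ+Vx$ be the point of $\mathcal L$ nearest to $\theta$. Its residuals on the core have absolute value at most $w_{\max}+\rho$. Let $z$, supported on $J$, be the least-squares correction of $x$ on the core. By the normal equations, $\theta^\circ+V(x+z)$ belongs to (8), and
$$z^{\rm T}Gz\le T(w_{\max}+\rho)^2.$$
Proposition 3 and $V^{\rm T}V\preceq nI$ give
$$\|Vz\|\le\frac{2n\sqrt{nT}}{\varepsilon}(w_{\max}+\rho).$$
So a reduction multiplies $w_{\max}+\rho$ by at most $3n\sqrt{nT}/\varepsilon$. After at most $K$ reductions, $\|\hat\theta_t-\theta\|\le\Gamma w_{\max}$.

By Proposition 3, the instant $t_i+T-1$ is not rejected. At each later instant before $t_{i+1}$, the estimate is either kept or computed from a window on which the parameter is $\theta_i$. This proves (2).

**Small matrices.** A positive definite matrix of order $O(k)$ can be inverted, and its triangular factorization computed and inverted, in $O(k^\tau)$ operations by block recursion [19].

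The scan (7) of a positive semidefinite matrix of order $O(k)$, with any nonnegative threshold, has the same cost. Scan the first half, form the Schur complement on the second half, and scan that. With threshold zero and a Gram matrix as input, the scan selects a maximal independent set of columns.

A larger matrix is scanned in groups of $k$ indices. Each group costs $O(k^\tau)$ as long as $|S|=O(k)$.

**Extension.** Along with $G,h,Q$, we store the orthogonal projector $N$ onto $\ker G$ and the matrix $P=(G+N)^{-1}$.

By (6) for the parent, there are at most $6k$ new samples. Let $Z$ have the columns $V^{\rm T}\varphi_t$ for these samples. Let $Y$ be a maximal independent set of columns of $NZ$. The updated matrices are
$$G+ZZ^{\rm T},\qquad N-Y(Y^{\rm T}Y)^{-1}Y^{\rm T}.$$
Woodbury's identity updates $Q$ in one step. It updates $P$ in two steps, first for the added term and then for the subtracted one. The matrices to be inverted are positive definite and of order $O(k)$. The vector $h$ is updated directly.

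**Reduction.** Let $E$ have the columns $e_i$, $i\in S$. Since $G_{JJ}$ is positive definite, so is $G+EE^{\rm T}$. The update of $N$ and $P$ with $Z=E$ therefore yields $F=(G+EE^{\rm T})^{-1}$.

The solutions of $(Gx-h)_J=0$ form the set $Fh+FE\,\mathbb R^{|S|}$. Orthogonalize the columns of $VFE$ using the triangular factorization of their Gram matrix. Then scale each column so that its largest entry in absolute value is 1. The result has the form $V'=VH$ and satisfies $I\preceq V'^{\rm T}V'\preceq nI$.

The new offset is $\theta^\circ+VFh$, and
$$G'=H^{\rm T}GH,\qquad h'=H^{\rm T}(h-GFh).$$
The matrices $Q',N',P'$ have order at most $6k$ and are computed directly.

**Schedule.** Spread the work for $B=[b,b+k-1]$ evenly over the $k$ samples $b-2k+2,\dots,b-k+1$. At the first of these, the whole core has arrived and the parent is finished. For $k=1$, the work is done at sample $b$ itself, so the estimate is not delayed.

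At any time, at most one block of each length is being processed. Work scheduled before $t=1$ involves no data and is precomputed.

**Cost.** For $k\ge n$, insert the new samples in groups of $n$. This takes $O(n^{\tau-1})$ operations per sample for each of $O(\log T)$ lengths.

For $k_j\le k<k_{j-1}$, the inherited dimension is $O(k_{j-1})$. Every matrix product above has dimensions bounded, in some order, by $n$, $O(k_{j-1})$ and $O(k)$. Splitting into $k\times k$ tiles shows that the block takes $O(nk_{j-1}k^{\tau-2})$ operations. This is $O(nk_{j-1}k^{-q})$ per sample.

The sum over powers of two $k\ge k_j$ is $O(nk_{j-1}k_j^{-q})$. By (5), $1+x_{j-1}-qx_j=\chi_K$ for every $j$, so this sum is $O(n^{\chi_K})$. Adding over $j=1,\dots,K$ gives the stated cost. The last assertion of the theorem follows from $\chi_K>\tau-1$. ∎
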